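# A reflection principle for ordered processes, with application to risk hulls in linear statistical inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inverse problem $Y=Af+\epsilon\xi$ with Gaussian white noise, the centred squared stochastic error of a spectral estimator is an ordered process in the regularization parameter. Such processes are regarded as harder to control than the Wiener process. We ask whether they satisfy a reflection principle. Take any compact operator and any family of filters with finite risk whose coefficients are non-decreasing in the parameter. We prove that the upper tail of the running maximum is at most $1/P(\chi_1^2>1)=3.15\ldots$ times that of the last value. For the lower tail of the running minimum the factor is $2$. Both constants are optimal. For Tikhonov regularization with a non-commuting penalty, in any finite dimension, the inequalities hold with constants $11$ and $6$. In both settings the Cavalier–Golubev penalty $(1+\alpha)U_0$, $0<\alpha\le1$, leaves an expected excess of at most $135\epsilon^2/\alpha$. The order $1/\alpha$ of this uniform bound is optimal.

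**Mathematics Subject Classification.** 62G05, 60E15, 60G44.

*Keywords and phrases.* Inverse problems, ordered process, reflection principle, risk hull, Gaussian quadratic form.

## 1. Introduction

Let $A$ be a compact operator between two Hilbert spaces. An unknown function $f$ is observed through
$$Y=Af+\epsilon\xi, \tag{1.1}$$
where $\xi$ is a Gaussian white noise and $\epsilon>0$ is known. Denote by $b_k>0$ the singular values of $A$ and by $\theta_k$ the coefficients of $f$ in the singular basis. Then (1.1) becomes
$$y_k=b_k\theta_k+\epsilon\xi_k,\qquad k\ge1,$$
with independent standard Gaussian variables $\xi_k$.

A spectral regularization method is a family of filters $\lambda(t)=(\lambda_k(t))_{k\ge1}$, $t\in T\subseteq\mathbb R$, with values in $[0,1]$. It estimates $\theta$ by $\hat\theta_t=(\lambda_k(t)y_k/b_k)_{k\ge1}$. We assume that each $\lambda_k$ is non-decreasing in $t$ and that the risk
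$$R(\theta,t)=B(\theta,t)+\epsilon^2\sum_k\lambda_k^2(t)b_k^{-2},\qquad B(\theta,t)=\sum_k(1-\lambda_k(t))^2\theta_k^2,$$
is finite. Cavalier and Golubev [5] proposed to base the choice of $t$ on a bound for the loss that holds for all $t$ at once.

**Definition 1.1.** A non-random function $V(\theta,t)$ is a *risk hull* if
$$\mathbb E_\theta\sup_{t\in T}\big[\|\hat\theta_t-\theta\|^2-V(\theta,t)\big]\le0 .$$

The main step in constructing a hull is to bound the supremum of
$$\eta(t)=\epsilon^2\sum_k\lambda_k^2(t)b_k^{-2}(\xi_k^2-1). \tag{1.2}$$
For projection filters, $\eta$ has independent increments. Marteau [10] treated general filters by using the fact that $\eta$ is an ordered process. His hull requires polynomial hypotheses on the filters and the spectrum, and it is less precise than that of [5]. He attributes the loss to the gap between ordered processes and the Wiener process $W$.

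This suggests the following question. The Wiener process satisfies the reflection principle
$$P\Big(\sup_{t\le\bar t}W(t)>x\Big)=2P(W(\bar t)>x),\qquad x\ge0 .$$
*Is the tail of the supremum of $\eta$ also bounded by a universal multiple of the tail of its last value, at the same level $x$?* We show that it is, and we find the best multiple. The worst case turns out to be projection filters.

Section 2 discusses the question and earlier work. Section 3 states the maximal inequalities, and Section 4 derives risk hulls from them. The proofs are in Section 5. They rely on a sharp inequality for Gaussian quadratic polynomials, proved independently in Section 6.

## 2. The reflection principle

Throughout the paper,
$$\kappa=P(\xi_1^2>1)=0.31731\ldots$$

### 2.1. The projection estimator

Let $\lambda_k(t)=\mathbf 1_{\{k\le t\}}$. Stop $\eta$ when it first exceeds $x$. The remaining increment, up to time $\bar t$, is independent of the past. It is a centred positive semidefinite quadratic form, so it is non-negative with probability at least $\kappa$ (see Székely and Bakirov [17], or Lemma 6.1). Lévy's classical argument gives
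$$P\Big(\sup_{t\le\bar t}\eta(t)>x\Big)\le\kappa^{-1}P(\eta(\bar t)>x). \tag{2.1}$$
For Tikhonov or Landweber filters, every $\xi_k$ enters $\eta(t)$ at every $t>0$. There is then no independent remainder, and the argument does not apply.

### 2.2. Ordered processes

A centred process $\zeta$ with variance $\Sigma^2(t)$ is called *ordered* if $\mathbb E[\zeta(t)-\zeta(s)]^2\le\Sigma^2(t)-\Sigma^2(s)$ for $s\le t$. The notion comes from Kneip [8] and from Cao and Golubev [4].

These processes are bounded by chaining in [4, 10]. Golubev [6] and Bellec and Yang [1] obtain exponential bounds by finer chaining arguments. Chaining loses a constant factor in the exponent, so it does not yield (2.1). In these works the smoothers of an ordered family also commute.

Association offers another route, since the increments of (1.2) are increasing functions of the independent variables $\xi_k^2$. For associated increments, Newman and Wright [13] bound the tail of the maximum by that of the last value, but at a level lowered by a multiple of the standard deviation. Far in the tail this costs an unbounded factor. Ming et al. [11] prove Ville's inequality for the related class of demi-supermartingales.

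Our approach is to compare $\eta$ with a martingale that has the same one-dimensional laws, and to apply Lévy's argument to that martingale. The comparison combines two classical facts: comonotone vectors have the largest distribution function among vectors with given marginals [18], and dilations of a centred law are the marginals of a martingale [7]. The remaining increment of the martingale contains linear terms, so we must extend the bound $\kappa$ to all convex quadratic polynomials. Without commutation we use Rota's dilation [15] instead.

## 3. Maximal inequalities

### 3.1. Assumptions and results

Suprema over uncountable sets are essential suprema. By monotone convergence, every upper bound below therefore reduces to the case of a finite set $T$.

Let $X_k$ be independent centred variables with finite variance. Let $a_k:T\to[0,\infty)$ be non-decreasing, and set
$$\zeta(t)=\sum_ka_k(t)X_k,\qquad \Sigma^2(t)=\sum_ka_k^2(t)\mathbb EX_k^2<\infty .$$

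**Theorem 3.1.** *Let $(M_k(a))_{a\ge0}$ be independent processes such that $M_k(a)$ has the law of $aX_k$. Put $M(t)=\sum_kM_k(a_k(t))$. Then $M(t)$ has the law of $\zeta(t)$ for each $t$, and for every $g:T\to\mathbb R$ and either sign,*
$$P\Big(\sup_t[\pm\zeta(t)-g(t)]>0\Big)\le P\Big(\sup_t[\pm M(t)-g(t)]>0\Big). \tag{3.1}$$
*The $M_k$ can always be chosen so that $M$ is a martingale.*

It is remarked in [10], after (3.9), that the exponential inequality for the Wiener process seems difficult to obtain for ordered processes. For processes generated by filters it follows from Theorem 3.1.

**Corollary 3.2.** *Suppose that all $X_k$ are Gaussian, or that $X_k=\xi_k^2-1$ for all $k$, or that $X_k=1-\xi_k^2$ for all $k$. Then, for $u,x>0$,*
$$P\Big(\sup_t\big[u\zeta(t)-\log\mathbb Ee^{u\zeta(t)}\big]>x\Big)\le e^{-x}. \tag{3.2}$$
*In the first and third cases, for $\gamma,x>0$,*
$$P\Big(\sup_t[\zeta(t)-\gamma\Sigma^2(t)]>x\Big)\le e^{-2\gamma x}. \tag{3.3}$$

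The Gaussian case also follows from Slepian's lemma [16]. In the second case (3.3) fails: for $\zeta(t)=t(\xi_1^2-1)$, $t\ge0$, the supremum equals $(\xi_1^2-1)_+^2/(8\gamma)$.

We now consider quadratic processes under one of two assumptions.

**Assumption (D).** $\eta(t)=\sum_ka_k(t)(\xi_k^2-1)$, where the $a_k$ are non-negative and non-decreasing and $\sum_ka_k^2(t)<\infty$.

**Assumption (N).** $\eta(t)=\xi^\top H(t)\xi-\operatorname{tr}H(t)$, where $\xi$ is standard Gaussian in $\mathbb R^n$, the matrices $H(t)$ are positive semidefinite, and one of the following holds:

- (N1) $H(t)-H(s)$ is positive semidefinite for $s\le t$;
- (N2) $H(t)=\Lambda(t)G\Lambda(t)$, where $G$ is positive semidefinite and $\Lambda(t)$ is diagonal with non-negative, non-decreasing entries.

Under (N) the matrices $H(t)$ need not commute. Under (N2) they need not increase.

**Theorem 3.3.** *Under (D), for all $\bar t\in T$ and $x\in\mathbb R$,*
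$$P\Big(\sup_{t\le\bar t}\eta(t)>x\Big)\le\frac1\kappa P(\eta(\bar t)>x),\qquad
P\Big(\inf_{t\le\bar t}\eta(t)<x\Big)\le2P(\eta(\bar t)<x). \tag{3.4}$$
*Neither constant can be reduced, even for projection filters.*

**Theorem 3.4.** *Under (N), the inequalities (3.4) hold with $11$ in place of $1/\kappa$ and $6$ in place of $2$. Under (D) or (N), for all $\bar t\in T$ and $\alpha,x>0$,*
$$P\Big(\sup_{t\le\bar t}\eta(t)>(1+\alpha)x\Big)\le\big[K_\alpha P(\eta(\bar t)>x)\big]^{1+\alpha/2},\qquad K_\alpha=\Big(\frac{2+\alpha}{(1+\alpha)\kappa}\Big)^2. \tag{3.5}$$

### 3.2. Examples

**Example 1** (spectral filters). The process (1.2) satisfies (D) with $a_k=\epsilon^2\lambda_k^2b_k^{-2}$. This covers projection, Tikhonov, iterated Tikhonov and, when $\|A\|\le1$, Landweber filters. Apart from finiteness of the risk, nothing is required of the singular values.

**Example 2** (Tikhonov estimators with a general penalty). Let $A$ and $L$ be matrices with $\ker A\cap\ker L=\{0\}$, and let
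$$\hat f_t=(A^\top A+t^{-1}L^\top L)^{-1}A^\top Y,\qquad t>0 .$$
Choose a basis $(u_k)$ that diagonalizes both forms $\|Au\|^2$ and $\|Lu\|^2$. It is in general not orthogonal. Put $c_k=\|Au_k\|$ and $d_k=\|Lu_k\|$. Then
$$\hat f_t-\mathbb E\hat f_t=\epsilon\sum_{c_k>0}\frac{c_k^2}{c_k^2+d_k^2/t}\,\xi_k\,\frac{u_k}{c_k},$$
where the $\xi_k=\langle\xi,Au_k\rangle/c_k$ are independent and standard Gaussian. So $\|\hat f_t-\mathbb E\hat f_t\|^2$, once centred, satisfies (N2) with $G_{kl}=\epsilon^2\langle u_k,u_l\rangle/(c_kc_l)$.

**Example 3** (several tuning parameters along a monotone path). In finite dimension, let $\hat f_t$ minimize $\|Y-Ag\|^2+q_t(g)$ over $g\in V_t$. Suppose that the subspaces $V_t$ increase and the positive definite quadratic forms $q_t$ decrease. Writing $A\hat f_t=H(t)Y$, we have
$$y^\top H(t)y=\max_{g\in V_t}\big[2\langle y,Ag\rangle-\|Ag\|^2-q_t(g)\big].$$
Hence the smoothing matrices $H(t)$ satisfy (N1).

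## 4. Risk hull

The penalty used in [5, 10] is $(1+\alpha)U_0(t)$, where
$$U_0(t)=\inf\{u>0:\ \mathbb E\,\eta(t)\mathbf 1_{\{\eta(t)>u\}}\le\epsilon^2\}.$$
It is computed from the one-dimensional laws of $\eta$. The inequalities of Section 3 show that this information always suffices.

**Theorem 4.1.** *Assume (D) or (N).*

*(i) Let $U\ge0$ and $w\ge0$ satisfy $P(\eta(t)>u)\le w(u)$ whenever $u>U(t)$. Then*
$$\mathbb E\sup_t[\eta(t)-U(t)]_+\le C_0\int_0^\infty w(u)\,du,$$
*with $C_0=1/\kappa$ under (D) and $C_0=11$ under (N).*

*(ii) For $0<\alpha\le1$,*
$$\mathbb E\sup_t[\eta(t)-(1+\alpha)U_0(t)]_+\le\frac{135\,\epsilon^2}{\alpha}. \tag{4.1}$$

*(iii) For each $0<\alpha\le1/6$, there are a compact operator and a finite family of projection filters for which the left side of (4.1) is at least $\epsilon^2/(20\alpha)$.*

A bound of order $1/\alpha$ is proved in [5] and in [10, (5.25)] under polynomial hypotheses, with a constant that depends on them. For arbitrary spectra and commuting smoothers, Golubev [6, Theorem 1] obtains the order $1/\alpha^3$, using a related penalty defined by a Chernoff bound. Theorem 4.1 gives the optimal order for the original penalty, with a numerical constant, and it covers Examples 2 and 3.

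Adding the linear part of the loss gives a complete hull.

**Theorem 4.2.** *Consider any family of filters as in Section 1. Let $0<\alpha\le1$, $\gamma>0$ and $\delta(t)=8\gamma^{-1}\epsilon^2\sup_k\lambda_k^2(t)b_k^{-2}$. Then*
$$V(\theta,t)=R(\theta,t)+\gamma B(\theta,t)+(1+\alpha)U_0(t)+2\delta(t)\log\Big(1+\frac{\delta(t)}{\epsilon^2}\Big)+\frac{141\,\epsilon^2}{\alpha}$$
*is a risk hull.*

Unlike [10, Theorem 3.2], this result needs no polynomial hypotheses, and no term depends on the extent of $T$.

In Example 2, the loss is at most twice the sum of the risk and $\eta(t)$. Hence twice the risk, plus $2(1+\alpha)U_0(t)+270\epsilon^2/\alpha$, is a risk hull for every such pair $(A,L)$.

These results concern hulls and maximal inequalities; no new oracle inequality is claimed. We do not know the best constants in (3.4) under (N).

## 5. Proofs

In the proofs of upper bounds we take $T=\{t_1<\dots<t_m\}$, with $\bar t=t_m$ in Theorems 3.3 and 3.4. For (3.1), (3.4) and (3.5) we may also assume that the sums over $k$ are finite. Indeed, the truncated sums converge in $L^2$. Inequalities between distribution functions pass to the limit at continuity points, and then everywhere by one-sided continuity.

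### 5.1. Proof of Theorem 3.1

Take the $M_k$ independent of the $X_k$. Replace the summands $a_k(\cdot)X_k$ by $M_k(a_k(\cdot))$ one at a time, and at the $k$-th step condition on all other summands. The event that the sum stays at or below $g$ becomes
$$\bigcap_j\{a_k(t_j)X_k\le c_j\}\quad\text{before the step},\qquad\bigcap_j\{M_k(a_k(t_j))\le c_j\}\quad\text{after it},$$
with the same numbers $c_j$.

Since $a_k\ge0$, the events in the first intersection are nested. Its probability is therefore $\min_jP(a_k(t_j)X_k\le c_j)$. The second intersection has probability at most this minimum. So no step decreases the crossing probability, which proves (3.1) with the plus sign. For the minus sign, use $-X_k$ and $-M_k$.

To obtain a martingale, cut $\mathbb R$ at the points of a Poisson process of rate one, and attach an independent copy of $X_k$ to each interval. Let $M_k(a)$ be $a$ times the copy attached to $\log a$, and let $M_k(0)=0$. For $0<a<a'$, given the past up to $a$, the copy is unchanged at $a'$ with probability $a/a'$. Otherwise it is a new centred variable. Thus $M_k$ is a martingale, and by independence so is $M$. ∎

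### 5.2. Proof of Corollary 3.2

We choose processes $M_k$ with independent increments. In the Gaussian case take $M_k(a)=W_k(a^2\mathbb EX_k^2)$, with independent Wiener processes $W_k$.

In the other cases take $M_k(a)=\pm(S_k(a)-a)$. Here $S_k(a)$ is the sum of the marks $z$ over the points $(r,z)$, $r\le a$, of a Poisson process on $(0,\infty)^2$ with intensity $(4r^2)^{-1}e^{-z/(2r)}\,dr\,dz$. The Lévy density of $S_k(a)$ is $(2z)^{-1}e^{-z/(2a)}$, which is that of $a\xi_k^2$.

On the set of $t$ where $\mathbb Ee^{uM(t)}<\infty$, the process $e^{uM(t)}/\mathbb Ee^{uM(t)}$ is a martingale with mean one. Doob's inequality and (3.1) give (3.2).

In the first and third cases, $\log\mathbb Ee^{u\zeta(t)}\le u^2\Sigma^2(t)/2$. For the third case this follows from $v-\frac12\log(1+2v)\le v^2$, $v\ge0$. Taking $u=2\gamma$ gives (3.3). ∎

### 5.3. Proof of Theorem 3.3

Apply Theorem 3.1 with $M_k(a)=W_k(a)^2-a$. Let $\mathcal F_j$ be generated by the $W_k(a)$ with $a\le a_k(t_j)$. With $h_k=a_k(t_m)-a_k(t_j)$,
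$$M(t_m)-M(t_j)=\sum_k\Big[h_k(Z_k^2-1)+2\sqrt{h_k}\,W_k(a_k(t_j))Z_k\Big],$$
where $Z$ is a standard Gaussian vector independent of $\mathcal F_j$. Given $\mathcal F_j$, this is a centred convex quadratic polynomial in $Z$. By Lemma 6.1 it is non-negative with probability at least $\kappa$.

Let $\tau$ be the first $j$ with $M(t_j)>x$. Then
$$P(\eta(t_m)>x)=P(M(t_m)>x)\ge\kappa\sum_{j\le m}P(\tau=j)\ge\kappa P\big(\max_j\eta(t_j)>x\big).$$
The second inequality of (3.4) follows in the same way from the second half of Lemma 6.1.

For optimality, let $a_k(t)=\mathbf 1_{\{k\le t\}}$ and $\bar t=N$. As $N\to\infty$, the centred random walk $\eta$ goes above $1$ and below $-1$ with probability tending to one, while $P(\eta(N)<-1)\to1/2$. So the constant $2$ is optimal.

Now add a last step $c(\xi_{N+1}^2-1)$. As $c\to\infty$ with $N$ fixed, $P(\eta(N+1)>1)\to\kappa$. So $1/\kappa$ is optimal. ∎

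### 5.4. Proof of Theorem 3.4

A finite sum satisfying (D) also satisfies (N1), so we assume (N). Put $H=H(t_m)$.

*Step 1: factorization.* We claim that there are symmetric matrices with
$$0\le D_1\le\dots\le D_m\le I,\qquad H(t_j)=D_jHD_j. \tag{5.1}$$
Under (N2), take $D_j=\Lambda(t_j)/\Lambda(t_m)$ entrywise on the diagonal, with $0/0=0$. Under (N1), each $H(t_j)$ vanishes on $\ker H$. Set $D_j=0$ there, and on the range of $H$ use the matrix geometric mean [2]
$$D_j=H^{-1/2}\big(H^{1/2}H(t_j)H^{1/2}\big)^{1/2}H^{-1/2}.$$
Multiplying out gives $D_jHD_j=H(t_j)$. The $D_j$ increase because the square root is operator monotone, and $D_m$ is the identity on the range of $H$.

*Step 2: Rota's dilation.* For $0\le D\le I$ and a standard Gaussian vector $Z$, define
$$\Gamma_DF(v)=\mathbb EF\big(Dv+(I-D^2)^{1/2}Z\big).$$
Let $V_1,\dots,V_m,V_{m+1}=\xi$ be centred Gaussian vectors with independent increments and covariances $D_1,\dots,D_m,I$. For bounded $F$, the variables $N_j=\mathbb E[F(\xi)\mid V_1,\dots,V_j]$ form a martingale ending at $F(\xi)$.

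The variable $N_j$ is the average of $F$ around $V_j$ with covariance $I-D_j$. Given $\xi$, the vector $V_j$ has mean $D_j\xi$ and covariance $D_j-D_j^2$. The two covariances add up to $I-D_j^2$, so
$$\Gamma_{D_j}F(\xi)=\mathbb E[N_j\mid\xi],\qquad\text{and hence}\qquad\max_j\Gamma_{D_j}F(\xi)\le\mathbb E\big[\max_jN_j\mid\xi\big]. \tag{5.2}$$

*Step 3: the reflection inequalities.* Let $p(v)=v^\top Hv-\operatorname{tr}H$ and $F=\mathbf 1_{\{p>x\}}$. The polynomial $z\mapsto p(Dv+(I-D^2)^{1/2}z)$ is convex, with Gaussian mean $v^\top DHDv-\operatorname{tr}(DHD)$. Lemma 6.1 gives
$$v^\top DHDv-\operatorname{tr}(DHD)>x\quad\Longrightarrow\quad\Gamma_DF(v)\ge\kappa. \tag{5.3}$$
In particular, $\eta(t_j)>x$ implies $\Gamma_{D_j}F(\xi)\ge\kappa$.

Let $P_x=P(\eta(t_m)>x)$. We have $0\le N_j\le1$, and $P(\max_jN_j>y)\le P_x/y$ by Doob's inequality. For $0<c<\kappa$, (5.2) and Jensen's inequality give
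$$P\big(\max_j\eta(t_j)>x\big)\le\frac{\mathbb E(\max_jN_j-c)_+}{\kappa-c}\le\frac{\log(1/c)}{\kappa-c}\,P_x .$$
For $c=1/10$ the factor is less than $11$. For the minimum, use $F=\mathbf 1_{\{p<x\}}$, replace $\kappa$ by $1/2$, and take $c=1/5$. The factor is then less than $6$.

*Step 4: proof of (3.5).* Let $\rho=(1+\alpha)^{-1/2}$, $q=2+\alpha$ and $F=\mathbf 1_{\{p>x\}}$. Note that $\Gamma_{\rho D_j}=\Gamma_{D_j}\Gamma_{\rho I}$. By (5.3) with $D=\rho D_j$,
$$\eta(t_j)>(1+\alpha)x\quad\Longrightarrow\quad\Gamma_{D_j}\Gamma_{\rho I}F(\xi)\ge\kappa .$$
Nelson's hypercontractivity theorem [12] states that $\|\Gamma_{\rho I}F\|_q\le\|F\|_2$ for $q=1+\rho^{-2}$, the norms being taken under the standard Gaussian law. Apply (5.2) to $\Gamma_{\rho I}F$ and use Doob's $L^q$ inequality:
$$\big\|\max_j\Gamma_{D_j}\Gamma_{\rho I}F\big\|_q\le\frac q{q-1}\|\Gamma_{\rho I}F\|_q\le\frac q{q-1}P_x^{1/2}.$$
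Markov's inequality now gives (3.5). ∎

### 5.5. Proof of Theorem 4.1

For any process $X$ and any $U\ge0$,
$$\sup_t[X(t)-U(t)]_+\le\int_0^\infty\mathbf 1\{X(t)>u\text{ for some }t\text{ with }U(t)<u\}\,du. \tag{5.4}$$
For each $u$ we apply a maximal inequality, taking for $\bar t$ the largest $t$ with $U(t)<u$. If there is no such $t$, the integrand vanishes. Theorems 3.3 and 3.4 then give (i).

For (ii), take $U=(1+\alpha)U_0$ and $u=(1+\alpha)x$. If $U_0(\bar t)<x$, then
$$xP(\eta(\bar t)>x)\le\mathbb E\,\eta(\bar t)\mathbf 1_{\{\eta(\bar t)>x\}}\le\epsilon^2 .$$
By (3.5), the left side of (4.1) is at most
$$(1+\alpha)\int_0^\infty\min\Big\{1,\Big(\frac{K_\alpha\epsilon^2}{x}\Big)^{1+\alpha/2}\Big\}dx=\frac{(2+\alpha)^3}{(1+\alpha)\kappa^2}\,\frac{\epsilon^2}{\alpha}\le\frac{135\,\epsilon^2}{\alpha}.$$

For (iii), we may take $\epsilon=1$ by scaling. We first treat the Wiener process, using the method of mixtures of Robbins and Siegmund [14]. Let $g(s)=(1+\alpha)\sqrt{s\log_+s}$. We claim that
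$$\int_0^1u^{6\alpha}e^{ug(s)-u^2s/2}\,du\le3\sqrt{2\pi},\qquad s\ge0. \tag{5.5}$$
This is clear for $s\le1$. For $s>1$, complete the square and use Jensen's inequality, which applies because $6\alpha\le1$. The integral is at most
$$\sqrt{2\pi}\,s^{\alpha+\alpha^2/2}\big(g(s)/s+s^{-1/2}\big)^{6\alpha}.$$
Since $2\sqrt{\log s}+1\le3s^{1/4}$, the bracket is at most $3s^{-1/4}$. This proves (5.5).

For $y>0$, consider the continuous positive martingale
$$N_s=\frac1{3\sqrt{2\pi}}\int_0^1u^{6\alpha}e^{u(W(s)-y)-u^2s/2}\,du .$$
It starts below $1$ and tends to $0$. Indeed, for any $r\in(0,1)$ the integral over $[r,1]$ tends to $0$ almost surely, and the rest has mean at most $r$. By optional stopping, $N$ exceeds $1$ with probability $N_0$.

By (5.5), $N_s>1$ implies $W(s)>g(s)+y$. Integrating over $y$ gives
$$\mathbb E\sup_s[W(s)-g(s)]_+\ge\frac1{3\sqrt{2\pi}}\int_0^1u^{6\alpha-1}du=\frac1{18\sqrt{2\pi}\,\alpha}.$$
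Choose $0<s_1<\dots<s_m$ such that $\sqrt{2\pi}\,\mathbb E\max_j[W(s_j)-g(s_j)]_+>1/(19\alpha)$.

Now let $b_k^{-2}=\sqrt{\pi/n}$ for $k\le ns_m$, let $b_k$ decrease to zero afterwards, and use the projections of ranks $\lfloor ns_j\rfloor$. As $n\to\infty$, the vector $(\eta(\lfloor ns_j\rfloor))_j$ converges in law to $(\sqrt{2\pi}\,W(s_j))_j$, with bounded second moments. Hence, for $u>0$,
$$\mathbb E\,\eta(\lfloor ns_j\rfloor)\mathbf 1_{\{\eta(\lfloor ns_j\rfloor)>u\}}\to\sqrt{s_j}\,e^{-u^2/(4\pi s_j)} .$$
It follows that $\limsup_n(1+\alpha)U_0(\lfloor ns_j\rfloor)\le\sqrt{2\pi}\,g(s_j)$. Fatou's lemma gives (iii) for large $n$. ∎

### 5.6. Proof of Theorem 4.2

Put $X_k=\epsilon b_k^{-1}\theta_k\xi_k$. The loss is
$$\|\hat\theta_t-\theta\|^2=R(\theta,t)+\eta(t)-2C(t),\qquad C(t)=\sum_k\lambda_k(t)(1-\lambda_k(t))X_k .$$
Fix $\bar t$. If $\delta(\bar t)=0$, then $C(t)=0$ for $t\le\bar t$. Otherwise, for $t\le\bar t$ write $C=C_1-C_2$, where
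$$C_1(t)=\sum_k\lambda_k(\bar t)(1-\lambda_k(t))X_k,\qquad C_2(t)=\sum_k(\lambda_k(\bar t)-\lambda_k(t))(1-\lambda_k(t))X_k .$$
In both sums the coefficients are non-negative and non-increasing in $t$. Both variances $\Sigma_i^2(t)$ are at most $\gamma\delta(\bar t)B(\theta,t)/8$.

If $-2C(t)-\gamma B(\theta,t)>u$, then for $i=1$ or $i=2$,
$$(-1)^iC_i(t)-\frac{2}{\delta(\bar t)}\Sigma_i^2(t)>\frac u4 .$$
Applying (3.3) in reversed time, we obtain
$$P\Big(\sup_{t\le\bar t}[-2C(t)-\gamma B(\theta,t)]>u\Big)\le2e^{-u/\delta(\bar t)} .$$
Let $\phi(d)=2d\log(1+d/\epsilon^2)$. Use (5.4) with $U=\phi(\delta)$ and substitute $u=\phi(d)$:
$$\mathbb E\sup_t[-2C(t)-\gamma B(\theta,t)-\phi(\delta(t))]_+\le\int_0^\infty\frac{2\phi'(d)}{(1+d/\epsilon^2)^2}\,\mathrm dd=6\epsilon^2 .$$
Adding (4.1) completes the proof. ∎

## 6. Gaussian quadratic polynomials

**Lemma 6.1.** *Let $Z$ be standard Gaussian in $\mathbb R^n$, and let $p$ be a convex polynomial of degree at most two. Then*
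$$P(p(Z)\ge\mathbb Ep(Z))\ge\kappa,\qquad P(p(Z)\le\mathbb Ep(Z))\ge\tfrac12 .$$

For quadratic forms without a linear part, see [17]. The second inequality holds for all convex functions [9]. Both inequalities will follow from an integral along a path of steepest descent. The description of this path as a graph follows an idea used by Biane [3] for free convolutions.

*Proof.* After a rotation,
$$Q=p(Z)-\mathbb Ep(Z)=\sum_k[h_k(Z_k^2-1)+\beta_kZ_k],\qquad h_k\ge0 .$$
Lower bounds on probabilities of closed half-lines are preserved under weak limits, so we may assume that every $h_k>0$. Then $Q$ has no atoms.

Put $w_k=\beta_k^2/(4h_k^2)$, $\tau_k=1/(2h_k)$, $\tau_0=\min_k\tau_k$ and
$$\ell(u)=-u-\tfrac12\log(1-2u).$$
The cumulant function of $Q$ is
$$\Psi(u)=\sum_k\big[\ell(h_ku)+w_kh_ku\,\ell'(h_ku)\big]. \tag{6.1}$$
It extends analytically to $\mathbb C\setminus[\tau_0,\infty)$. With $\mu=\sum_kh_k(1+w_k)$, it can also be written as
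$$\Psi(u)=-\mu u+\frac12\sum_k\Big[-\log(1-2h_ku)+\frac{w_k}{1-2h_ku}-w_k\Big].$$
In particular,
$$|e^{\Psi(u)}|=O(|u|^{-1/2})\qquad\text{as }|u|\to\infty,\ \operatorname{Re}u\ge0. \tag{6.2}$$

*Step 1: a path on which $\Psi$ is real.* For $y>0$,
$$\frac{\operatorname{Im}\Psi(x+iy)}y=-\mu+\int\frac{\nu(d\tau)}{(x-\tau)^2+y^2},\qquad\nu=\frac12\sum_k\big(\mathbf 1_{[\tau_k,\infty)}d\tau+w_k\tau_k\delta_{\tau_k}\big),$$
where $\delta_{\tau_k}$ is a point mass. Moreover $\mu=\int\tau^{-2}\nu(d\tau)$.

This quotient has a strictly negative derivative in $y$ and tends to $-\mu$ as $y\to\infty$. As $y\downarrow0$, its limit is $0$ if $x=0$, positive if $0<x<\tau_0$, and $+\infty$ if $x\ge\tau_0$.

So for each $x>0$ there is exactly one $y(x)>0$ at which $\Psi(x+iy(x))$ is real. The function $y$ is smooth by the implicit function theorem. It tends to $0$ as $x\downarrow0$, because the quotient is negative at every point $iy$, $y>0$.

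On this path $\operatorname{Re}\Psi'=\partial_y\operatorname{Im}\Psi<0$, so $\Psi'\ne0$ and $\Psi$ is strictly monotone along it. By (6.2), $\Psi$ decreases from $0$ to $-\infty$. We parametrize the path by
$$\Psi(u(s))=-s,\quad s>0,\qquad\text{and put}\quad\varphi(s)=\arg u(s)\in(0,\pi/2).$$

*Step 2: an integral formula.* We show that
$$P(Q>0)=\frac1\pi\int_0^\infty\varphi(s)e^{-s}\,ds. \tag{6.3}$$
For $0<c<\tau_0$, Laplace inversion gives
$$\pi P(Q>0)=\operatorname{Im}\int_c^{c+i\infty}e^{\Psi(u)}\frac{du}u .$$
Write $c+iy(c)=u(s_c)$. By Cauchy's theorem, the vertical half-line above this point can be replaced by the path $u(s)$, $s\ge s_c$. The connecting circular arcs contribute nothing in the limit, by (6.2).

On the remaining vertical segment, $e^\Psi=1+O(|u|^2)$ as $c\downarrow0$. Hence
$$\pi P(Q>0)=\varphi(s_c)+o(1)+\int_{s_c}^\infty e^{-s}\,d\varphi(s).$$
Integrating by parts and letting $c\downarrow0$ proves (6.3). Since $\varphi<\pi/2$, the second inequality of the lemma follows.

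*Step 3: comparison with one square.* Fix an angle $\varphi\in(0,\pi/2)$. For $r\ge0$ define
$$J(r)=\operatorname{Im}\ell(re^{i\varphi}),\qquad K(r)=\operatorname{Im}\big[e^{-i\varphi}\ell(re^{i\varphi})\big].$$
Both functions vanish at $0$. Since $\ell'(u)=2u/(1-2u)$, for $r>0$ we have
$$K'(r)=\frac{2r\sin\varphi}{|1-2re^{i\varphi}|^2}>0,\qquad J'(r)=2(\cos\varphi-r)K'(r). \tag{6.4}$$
Also $J(r)\to-\infty$ as $r\to\infty$. Thus $J$ has a unique positive zero $r^*=r^*(\varphi)$, and $J>0$ on $(0,r^*)$.

For $Q^*=Z_1^2-1$ we have $\Psi=\ell$. Its path therefore meets each ray of angle $\varphi\in(0,\pi/2)$ exactly once, at $r^*e^{i\varphi}$. Its angle $\varphi^*(s)$ is thus a continuous bijection from $(0,\infty)$ onto $(0,\pi/2)$. It is decreasing, because on this path $y=-\frac12\arg(1-2u)<\pi/2$ while $x\to\infty$. Its inverse is
$$s^*(\varphi)=-\ell(r^*e^{i\varphi})=K(r^*)/\sin\varphi .$$

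Return to $Q$. Fix $s>0$, take $\varphi=\varphi(s)$, and put $r_k=h_k|u(s)|$ and $\omega_k=w_kr_k\ge0$. By (6.1), the equation $\Psi(u(s))=-s$ gives
$$\sum_k[J(r_k)+\omega_kJ'(r_k)]=0,\qquad\sum_k[K(r_k)+\omega_kK'(r_k)]=s\sin\varphi. \tag{6.5}$$
Choose $k$ with $J(r_k)+\omega_kJ'(r_k)\le0$. We claim that
$$K(r_k)+\omega_kK'(r_k)\ge K(r^*). \tag{6.6}$$
This is immediate if $r_k\ge r^*$. Otherwise $J(r_k)>0$, which forces $J'(r_k)<0$, that is, $r_k>\cos\varphi$. Then (6.4) yields
$$2(r_k-\cos\varphi)\,[K(r^*)-K(r_k)]\le-\int_{r_k}^{r^*}J'(r)\,dr=J(r_k)\le2\omega_k(r_k-\cos\varphi)K'(r_k),$$
and (6.6) follows.

Every term of the second sum in (6.5) is non-negative. Hence $s\ge s^*(\varphi(s))$, which means that $\varphi(s)\ge\varphi^*(s)$. Formula (6.3), applied to both $Q$ and $Q^*$, gives
$$P(Q>0)\ge P(Q^*>0)=\kappa .\qquad∎$$
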